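# Sensitivity over long horizons and structural stability of discrete time processes

Claude

*Autonomous unpublished manuscript*

For a discrete time control problem of fixed length, absence of abnormal multipliers makes the minimum cost a Lipschitz function of perturbations of the dynamics and constraints. We determine when this holds uniformly in the horizon. Consider a time invariant system with a compact constraint set and free endpoints, with no convexity or smoothness assumed. The estimate is uniform over all horizons and all time varying costs of Lipschitz rank one if and only if no process, finite or infinite, carries a *bounded* abnormal multiplier. Otherwise the worst case Lipschitz constant is either infinite for some horizon or at least $N/2$ for every horizon $N$, and the factor $1/2$ is sharp. For $C^1$ systems with equality constraints, the same condition on doubly infinite processes is equivalent to structural stability with a Lipschitz estimate, time varying perturbations being allowed. The Robbin–Robinson theorem on diffeomorphisms is a special case.

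## 1. Introduction

We study the following problems, one for each horizon $N$:

$$\text{Minimize}\quad \sum_{i=0}^{N-1}l_i(x_i,u_i)+l_N(x_N)$$

subject to

$$x_{i+1}=f(x_i,u_i)+\alpha_i,\qquad g(x_i,u_i)\le\beta_i,\qquad u_i\in U. \tag{1.1}$$

The functions $f:R^n\times R^m\to R^n$ and $g:R^n\times R^m\to R^k$ are locally Lipschitz, and $U$ is closed. The set of $(x,u)$ with $u\in U$ at which every component of $g$ is at most $1$ is assumed compact. Each $l_i$ is Lipschitz of rank one. For the moment the end states are free.

We write $a_i=(\alpha_i,\beta_i)$ for the perturbation and $W_N(a)$ for the minimum cost. A solution of (1.1) with $a=0$ is a **nominal process**.

Vinter [18] related generalized gradients of such value functions to the multipliers of the discrete maximum principle. Under convexity hypotheses he deduced Lipschitz continuity near $a=0$ when optimal processes have no abnormal multipliers. For fixed $N$, Mordukhovich's criterion [9] gives an exact theory without convexity.

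These results leave open how the Lipschitz constant, and the neighbourhood on which it applies, depend on $N$. For a digital controller running over many sampling periods, that dependence decides whether a small modelling error at each step has a small effect on the cost per step.

The answer involves multipliers on infinite time intervals. An abnormal multiplier along a nominal process is a nonzero sequence $(p_i,\mu_i)$ satisfying

$$(p_i,0)\in\partial\big(p_{i+1}\cdot f+\mu_i\cdot g+\iota_{R^n\times U}\big)(x_i,u_i),\qquad \mu_i\ge0,\qquad \mu_i\cdot g(x_i,u_i)=0, \tag{1.2}$$

with $p=0$ at each finite end of the interval. Here $\partial$ is the limiting subdifferential and $\iota$ denotes an indicator function. We prove that the following properties are equivalent.

- No nominal process, on any interval of integers, has a bounded abnormal multiplier.
- There are $K$ and $\varepsilon>0$, independent of $N$ and the costs, such that $W_N(a')\le W_N(a)+K\sum_i|a_i'-a_i|$ whenever all $|a_i|,|a_i'|<\varepsilon$.
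- After a small change of perturbation, every process can be made admissible again by a correction which decays exponentially away from the times of the change, uniformly in $N$.
- The worst case Lipschitz constants at $a=0$ are finite up to some horizon $N$, and less than $N/2$ at that horizon.
- The relation (1.2) admits a strict Lyapunov function of the form described in Theorem 3.2.

The equivalence of the first three extends to separate constraints on the two end states and to data drawn from a finite list. The multiplier condition is then imposed on limits of admissible processes.

Our second main result concerns $C^1$ systems with equality constraints. If no doubly infinite process has a bounded abnormal multiplier, then the entire set of these processes survives small changes of the data, up to a homeomorphism close to the identity. For time invariant changes the homeomorphism commutes with the time shift. Theorem 5.1 gives a quantitative statement and its converse.

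Horizon independent sensitivity estimates have been obtained by Shin, Anitescu and Zavala [16], and applied to predictive control by Lin et al. [7]. The estimates in [16] hold near a given solution, for $C^2$ data, under uniform linear independence and second order sufficiency conditions. They control the optimal process as well as its cost, which we do not attempt. Our condition is necessary as well as sufficient, and it covers global minima, nonsmooth data and linearly dependent constraints.

The other antecedents belong to dynamical systems. For a $C^1$ diffeomorphism of a closed manifold, absence of bounded covector orbits characterizes Axiom A with strong transversality (Mañé [8]). This implies structural stability (Robbin [12], Robinson [13]) and is equivalent to Lipschitz shadowing (Pilyugin and Tikhomirov [11]). Berger and Kocsard [1] proved a stability theorem for noninvertible maps, and Pilyugin and Rieger [10] gave sufficient conditions for shadowing by set valued maps. In finite dimensions, Guddat, Jongen and Rückmann [5] characterized topological stability of a feasible set by a constraint qualification. Our results exhibit Mañé's condition as the horizon independent form of the normality condition in [18], and extend its role to systems with controls and constraints.

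We end with a comment on hypotheses. Compactness is used throughout. Necessity of the multiplier condition refers to estimates valid for all costs; for a particular choice of costs we give a sufficient condition only. The structural stability theorem needs smoothness, and it treats inequality constraints only through squared slack variables.

## 2. Normal cones

We collect the facts required from nonsmooth analysis; see [14] and, for (iii), [3, Chapter 3].

A vector $v$ is a **regular normal** to a closed set $E$ at $w\in E$ if $v\cdot(w'-w)\le o(|w'-w|)$ for $w'\in E$. The cone $N_E(w)$ consists of all limits of regular normals at points tending to $w$. It coincides with the cone of limiting proximal normals. We do not take its convex hull. Regular subgradients and the limiting subdifferential $\partial$ are defined in the corresponding way.

(i) The multifunction $N_E$ has closed graph. The normal cone to a product is the product of the normal cones. If $T$ is linear and onto, then $N_{T^{-1}E}(w)=T^*N_E(Tw)$.

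(ii) If $\varphi$ is locally Lipschitz and $\psi$ is lower semicontinuous, then $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$. If $\varphi$ has rank $c$ for some norm, its subgradients have dual norm at most $c$.

(iii) (Mean value inequality.) Let $V$ be lower semicontinuous on an open convex set $O$, with values in $R\cup\{+\infty\}$. Suppose $a,a'\in O$, $V(a)$ is finite and $t<V(a')-V(a)$. Then $V$ has a regular subgradient $\pi$ at some point of $O$ with $\pi\cdot(a'-a)>t$.

Single bars denote Euclidean norms. For a sequence of vectors, $\|a\|_s$ is the $\ell^s$ norm of $(|a_i|)$. We put $O_\varepsilon=\{a:\|a\|_\infty<\varepsilon\}$, always with $0<\varepsilon\le1$.

## 3. A general optimization problem

Fix a finite list of closed **stage sets**

$$\Gamma\subset R^n\times R^m\times R^n\times R^k,$$

whose points are written $(x,u,y,b)$. The dimensions $m,k\ge0$ may depend on the set. Our only hypothesis is

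**H:** the part of each stage set on which $|b|\le1$ is compact.

Let $I$ be a nonempty interval of integers, possibly infinite. A **process** on $I$ consists of stage sets $\Gamma_i$, vectors $z_i=(x_i,u_i)$ and perturbations $a_i=(\alpha_i,\beta_i)$ such that

$$w_i:=(x_i,\,u_i,\,x_{i+1}-\alpha_i,\,\beta_i)\in\Gamma_i,\qquad i\in I. \tag{3.1}$$

If $I$ has a last element $N-1$, the process includes a final state $z_N=x_N$. It is **nominal** if $a=0$.

A sequence $\pi_i=(p_{i+1},r_i)$, $i\in I$, is a **multiplier with residual** $e_i=(e_i',e_i'')$ if

$$(p_i+e_i',\ e_i'',\ -p_{i+1},\ r_i)\in N_{\Gamma_i}(w_i),\qquad i\in I. \tag{3.2}$$

If $I$ has a first element $j$, we set $p_j=0$. If it has a last element $N-1$, we set $e_N=-p_N$. The multiplier is **abnormal** if $e=0$ and $\pi\ne0$, and **bounded** if $\|\pi\|_\infty<\infty$.

Let $\mathcal C$ be a class of processes. A nominal process on $I$ is a **limit process** of $\mathcal C$ if there are time translates of members of $\mathcal C$, on intervals $I^\nu$ and with $\|a^\nu\|_\infty\to0$, which converge to it in the following sense. The characteristic functions of $I^\nu$ converge pointwise to that of $I$. At each index of the limit, $\Gamma_i^\nu=\Gamma_i$ eventually and $z_i^\nu\to z_i$.

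We call $\mathcal C$ **uniformly normal** if none of its limit processes has a bounded abnormal multiplier.

A **problem** $P$ is a finite sequence $(\Gamma_0,\dots,\Gamma_{N-1})$ of stage sets. Let $S_P(a)$ be the set of $z=(z_0,\dots,z_N)$ satisfying (3.1). For costs $l_i$ of Lipschitz rank one, put

$$W_P(a)=\min\Big\{\sum_{i=0}^Nl_i(z_i):z\in S_P(a)\Big\},\qquad \min\emptyset=+\infty.$$

Define $K_P(\varepsilon)$ to be the least $K\ge0$ such that, for all such costs,

$$W_P(a')\le W_P(a)+K\|a'-a\|_1\qquad\text{for all }a,a'\in O_\varepsilon. \tag{3.3}$$

If there is no such $K$, put $K_P(\varepsilon)=\infty$. Note that (3.3) includes preservation of feasibility.

**THEOREM 3.1.** *Assume* H. *For any family $\mathcal P$ of problems the following are equivalent.*

(a) *The class of all processes of problems in $\mathcal P$ is uniformly normal.*

(b) *$\sup_{P\in\mathcal P}K_P(\varepsilon)<\infty$ for some $\varepsilon$.*

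(c) *There are $\varepsilon$, $C$ and $\theta\in(0,1)$ with the following property. Given $P\in\mathcal P$, $a,a'\in O_\varepsilon$ and $z\in S_P(a)$, there is $z'\in S_P(a')$ such that*

$$|z_i'-z_i|\le C\sum_j\theta^{|i-j|}|a_j'-a_j|\qquad\text{for all }i. \tag{3.4}$$

Now consider the time invariant family, consisting of the problems $P_N=(\Gamma,\dots,\Gamma)$ of all lengths $N$. Its limit processes are exactly the nominal processes of $\Gamma$ on arbitrary intervals. Put

$$K_N=\lim_{\varepsilon\downarrow0}K_{P_N}(\varepsilon).$$

**THEOREM 3.2.** *For the time invariant family, under* H, *properties* (a)–(c) *are also equivalent to each of the following.*

(d) *For some $N$, the numbers $K_1,\dots,K_N$ are finite and $K_N<N/2$.*

(e) *There is a Lipschitz, positively homogeneous function $\Phi:R^{2n}\to R$ such that*

$$\Phi(p,|p|y)-\Phi(q,|q|x)\ge|(p,r)|\quad\text{whenever }(q,0,-p,r)\in N_\Gamma(x,u,y,0). \tag{3.5}$$

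*There is a stage set for which these properties fail and $K_N\le N/2+2$ for every $N$.*

Thus finite sensitivity constants cannot grow like $\log N$ or $\sqrt N$. They are bounded or they grow at least linearly.

Both theorems rest on an estimate which applies to arbitrary classes of processes.

**PROPOSITION 3.3.** *Assume* H, *and let $\mathcal C$ be uniformly normal. There are $\varepsilon$, $C$ and $\theta\in(0,1)$ such that every bounded multiplier, along a process in $\mathcal C$ with $a\in O_\varepsilon$, satisfies*

$$|\pi_i|\le C\sum_j\theta^{|i-j|}|e_j|. \tag{3.6}$$

*In particular, suppose costs of rank one are assigned to each $P\in\mathcal P$, and the class of optimal processes, for all $P$ and $a$, is uniformly normal. Then* (3.3) *holds for these costs, with $K$ and $\varepsilon$ independent of $P$.*

The costates of an optimal process are the multipliers with $-e_i\in\partial l_i(z_i)$. So (3.6) also bounds them independently of the horizon. Proofs of these three results are given in Section 6.

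## 4. Sensitivity of the minimum cost for discrete time problems

We return to the problems of Section 1.

**THEOREM 4.1.** *Under the hypotheses stated after* (1.1), *the following are equivalent.*

(a) *No nominal process on any interval admits a bounded nonzero solution of* (1.2) *with $p=0$ at the finite ends.*

(b) *There are $K$ and $\varepsilon$ such that $W_N(a')\le W_N(a)+K\|a'-a\|_1$ for all $N$, all costs of rank one and all $a,a'\in O_\varepsilon$.*

*They are also equivalent to properties* (c)–(e) *of Section 3 for the stage set*

$$\Gamma=\{(z,f(z),b):z\in R^n\times U,\ b\ge g(z)\}.$$

**Proof.** This set satisfies H. It suffices to show that $(q,v,-p,-\mu)\in N_\Gamma(z,f(z),b)$ if and only if

$$\mu\ge0,\qquad \mu\cdot(b-g(z))=0,\qquad (q,v)\in\partial(p\cdot f+\mu\cdot g+\iota_{R^n\times U})(z). \tag{4.1}$$

Parametrize $\Gamma$ by $z$ and the slack $s=b-g(z)\ge0$. The parametrization and its inverse are locally Lipschitz. The linear form defined by $(q,v,-p,-\mu)$ becomes

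$$(q,v)\cdot z-p\cdot f(z)-\mu\cdot g(z)-\mu\cdot s.$$

Hence the equivalence holds for regular normals and regular subgradients.

Along a convergent sequence of regular normals, replacing $(p^\nu,\mu^\nu)$ by its limit alters the function in (4.1) by one whose local Lipschitz rank tends to zero. Property (ii) of Section 2 and passage to the limit give (4.1). Conversely, approximate the subgradient in (4.1) by regular ones, keeping $p$, $\mu$ and $s$ fixed. ∎

Suppose the data are $C^1$, $U$ is convex, $f$ is affine in $u$ and $g$ does not depend on $u$. Then (1.2) is the maximum principle of [18] with zero cost multiplier, apart from the sign of $p$.

Constraints $x_0\in X_0$ and $x_N\in X_1$, with $X_0,X_1$ compact, are included by adding the initial and terminal stage sets

$$\{(x,y):x=0,\ y\in X_0\},\qquad \{(x,y,b):x-b\in X_1,\ y=0\}.$$

Theorem 3.1 then applies, with translations of $X_0$ and $X_1$ among the perturbations. The end conditions on abnormal multipliers become $-p_0\in N_{X_0}(x_0)$ and $p_N\in N_{X_1}(x_N)$.

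For linear systems with convex constraints the criterion is explicit. A **steady state** is a pair $z=(x,u)$ with $x=f(z)$.

**COROLLARY 4.2.** *In Theorem 4.1 let $f(x,u)=Ax+Bu$ and $U=R^m$, and let the components of $g$ be convex. Suppose some steady state satisfies $g\le0$. Then the equivalent properties hold if and only if*

1. *some steady state satisfies $g<0$ in every component, and*
2. *$[\omega I-A,\ B]$ has rank $n$ for every complex $\omega$ with $|\omega|=1$.*

**Proof.** Consider the bounded solutions, on all the integers, of

$$p_i=A^Tp_{i+1},\qquad B^Tp_{i+1}=0. \tag{4.2}$$

They form a space of dimension at most $n$, since $p_j$ determines all earlier terms. The shift is an isometry of this space. If the space is nonzero, a complex eigenvector of the shift contradicts condition 2. Conversely, if $A^Tw=\omega w$ and $B^Tw=0$ with $|\omega|=1$ and $\operatorname{Re}w\neq0$, then $\operatorname{Re}(\omega^{-i}w)$ is a nonzero bounded solution. So condition 2 says exactly that the space is zero.

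If condition 2 fails, we therefore have a bounded abnormal multiplier at a feasible steady state, with $\mu=0$. If condition 1 fails, that steady state minimizes $\max_jg_j$ over all steady states, with value zero. The convex multiplier rule then gives a constant abnormal multiplier.

Now assume both conditions, and let $z^\circ=(x^\circ,u^\circ)$ be the steady state in condition 1. A bounded solution of (1.2) satisfies

$$s_i:=(p_i-A^Tp_{i+1},\,-B^Tp_{i+1})\in\partial(\mu_i\cdot g)(z_i).$$

By convexity, for some $\delta>0$,

$$p_i\cdot(x^\circ-x_i)-p_{i+1}\cdot(x^\circ-x_{i+1})=s_i\cdot(z^\circ-z_i)\le\mu_i\cdot g(z^\circ)\le-\delta|\mu_i|. \tag{4.3}$$

Summation gives $\sum|\mu_i|<\infty$. At an infinite end, therefore, $s_i\to0$ and every limit of translates of $p$ solves (4.2). Hence $p_i\to0$ there. Summing (4.3) over the whole interval now gives $\mu=0$. Finally $p$, extended by zero, solves (4.2), so it vanishes. ∎

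Neither controllability nor independence of the active constraints is required here.

The next consequence supplies a Lipschitz storage function for the long run average cost, again without a controllability hypothesis. It is a version of the Mañé–Conze–Guivarc'h lemma, and its derivation from a shadowing estimate follows an idea of Bousch [2].

**COROLLARY 4.3.** *Suppose the properties in Theorem 4.1 hold and nominal processes of every length exist. Take $l_i=l$ of rank one for $i<N$, and $l_N=0$. Then $c^*=\lim W_N(0)/N$ exists, and there is a Lipschitz function $V$ such that*

$$l(x,u)+V(x)-V(f(x,u))\ge c^*\qquad\text{whenever }u\in U,\ g(x,u)\le0.$$

**Proof.** The limit exists and is finite because $W_N(0)$ is superadditive and $O(N)$. Consider finite strings of pairs $z_i$ with $u_i\in U$ and $g(z_i)\le0$. Their jumps are $\alpha_i=x_{i+1}-f(z_i)$. Put

$$\Sigma_K=\sum(l(z_i)-c^*)+K\sum|\alpha_i|.$$

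For a cyclic string whose jumps, including the closing one, are less than $\varepsilon$, we have $\Sigma_K\ge0$. This follows by applying Theorem 4.1(b) to many repetitions of the string.

Next take a string with jumps less than $\varepsilon/2$. Partition the feasible states into $T$ sets of diameter less than $\varepsilon/2$. Let $x_j$ be the last state of the string in the same set as $x_0$. Close up the steps before $j$, discard step $j$, and repeat with the remainder. This takes at most $T$ rounds, so $\Sigma_K\ge-C$ for a constant $C$ independent of the string.

An arbitrary string may be cut at its jumps of size at least $\varepsilon/2$. It follows that $\Sigma_{K'}\ge-C$ for all strings, where $K'=K+2C/\varepsilon$. Define

$$V(x)=\inf\{\Sigma_{K'}+K'|x-f(z_{\rm last})|\},$$

the infimum being over nonempty strings. This function is finite and Lipschitz. Appending $(x,u)$ to a string gives the required inequality. ∎

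## 5. Structural stability

In this section the constraints are

$$x_{i+1}=f(x_i,u_i)+\alpha_i,\qquad g(x_i,u_i)=\beta_i. \tag{5.1}$$

We assume

**S:** $f$ and $g$ are $C^1$ on $R^{n+m}$, and $D=\{z:|g(z)|\le1\}$ is compact.

Control sets such as spheres, tori and finite sets can be described by components of $g$. The stage set is the graph of $(f,g)$, and it satisfies H.

Let $Z$ be the set of nominal processes indexed by all the integers. It is compact in the product topology. A **perturbed system** is a sequence of maps $(f_i,g_i)$. Its size is measured by

$$\delta_0=\sup_{i,z}|(f_i-f,\,g_i-g)(z)|,\qquad \delta_1=\sup_i\operatorname{Lip}(f_i-f,\,g_i-g).$$

We write $Z'$ for the set of doubly infinite solutions of $x_{i+1}=f_i(z_i)$, $g_i(z_i)=0$.

**THEOREM 5.1.** *Under* S *the following are equivalent.*

(i) *No element of $Z$ has a bounded abnormal multiplier.*

(ii) *There are $\varepsilon$ and $C$ such that, for every perturbed system with $\delta_0+\delta_1<\varepsilon$, there is a homeomorphism $H:Z\to Z'$ with*

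$$\|H(z)-z\|_\infty\le C\delta_0\qquad\text{for all }z\in Z.$$

*If the perturbed system is time invariant, $H$ can be chosen to commute with the shift.*

**Proof.** Put $F=(-f,g)$, and let $E:R^{n+m}\to R^{n+k}$ be the map $(x,u)\mapsto(x,0)$. Then (5.1) reads $G(z)=a$, where $G(z)_i=Ez_{i+1}+F(z_i)$. Define $G'$ in the same way for the perturbed system. The derivative of $G$ and its transpose are

$$(L(z)\zeta)_i=E\zeta_{i+1}+DF(z_i)\zeta_i,\qquad (L(z)^*\pi)_i=E^T\pi_{i-1}+DF(z_i)^T\pi_i.$$

Every sequence $\pi$ is a multiplier, with residual $-L(z)^*\pi$. Norms without subscript in this proof are $\ell^\infty$ norms. Assume (i).

*Step 1: inversion of $LL^*$.* Apply Proposition 3.3 to the class of doubly infinite processes. With Young's inequality it gives $\varepsilon_0\in(0,1]$ and $c_1,c_2>0$ such that

$$c_1I\le Q(z):=L(z)L(z)^*\le c_2I\quad\text{on }\ell^2,\qquad\text{whenever }\|G(z)\|<\varepsilon_0.$$

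The matrix $Q$ is block tridiagonal. In the series

$$Q^{-1}=c_2^{-1}\sum_{h\ge0}(I-Q/c_2)^h,$$

only terms with $h\ge|i-j|$ contribute to the $(i,j)$ block. These blocks therefore decay exponentially, as in [4], and the same matrix inverts $Q$ on $\ell^\infty$.

Let $D'$ be the closed unit neighbourhood of $D$. Fix $M\ge2+\max_{D'}|DF|$ such that $\|Q(z)^{-1}\|\le M$ for all the sequences $z$ above.

*Step 2: a relation between $Z$ and $Z'$.* Put $\eta=1/(12M^3)$. Choose a Lipschitz matrix function $T$ on $R^{n+m}$, bounded by $M-1$, with $|T-DF|\le\eta$ on $D'$. Define

$$(\Lambda(z)\lambda)_i=E^T\lambda_{i-1}+T(z_i)^T\lambda_i.$$

Thus $\|\Lambda(z)\|\le M$. Choose $s>0$ so small that $Ms\le1$, $s\operatorname{Lip}T\le\eta$, and

$$|DF(w')-DF(w)|\le\eta\qquad\text{for }w\in D,\ |w'-w|\le Ms.$$

Take $\varepsilon=\min\{\varepsilon_0,\eta,s/(2M)\}$. Call $z\in Z$ and $z'\in Z'$ **related** if

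$$z'=z+\Lambda(z)\lambda\qquad\text{for some }\lambda\text{ with }\|\lambda\|\le s. \tag{5.2}$$

We shall use the following observation twice. Let $\varphi$ be defined on the ball $\|\lambda\|\le s$, with $\|\varphi(0)\|\le\delta_0$. Suppose $\varphi-Q$ has Lipschitz rank at most $1/(2M)$, where $\|Q^{-1}\|\le M$. Then $\lambda\mapsto\lambda-Q^{-1}\varphi(\lambda)$ is a contraction of the ball into itself. So $\varphi$ has exactly one zero there, and its norm is at most $2M\delta_0$.

*Step 3: each $z\in Z$ is related to exactly one $z'$.* Put $\varphi(\lambda)=G'(z+\Lambda(z)\lambda)$. On the ball of radius $Ms$ about $z$, the map $G'-L(z)$ has rank at most $2\eta$. Also $\|\Lambda(z)-L(z)^*\|\le\eta$. Hence $\varphi-Q(z)$ has rank at most $3M\eta$. The observation gives a unique related $z'$, and $\|z'-z\|\le2M^2\delta_0$.

*Step 4: each $z'\in Z'$ is related to exactly one $z$.* Here $\|G(z')\|\le\delta_0$, so Step 1 applies to $z'$. For $\|\lambda\|\le s$, the map $z\mapsto z'-\Lambda(z)\lambda$ is a contraction of $\ell^\infty$ with rank at most $\eta$. Its fixed point $z(\lambda)$ lies within $Ms$ of $z'$.

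For two values $\lambda,\tilde\lambda$, write $\Delta\lambda$ and $\Delta z$ for the differences. Then

$$\|\Delta z+\Lambda(z(\lambda))\Delta\lambda\|\le\eta\|\Delta z\|.$$

Since $\|\Lambda(z(\lambda))-L(z')^*\|\le2\eta$, we obtain

$$\|\Delta z\|\le2M\|\Delta\lambda\|,\qquad \|\Delta z+L(z')^*\Delta\lambda\|\le4M\eta\|\Delta\lambda\|.$$

Put $\varphi(\lambda)=-G(z(\lambda))$. The map $G-L(z')$ has rank at most $\eta$ on the ball of radius $Ms$ about $z'$. So $\varphi-Q(z')$ has rank at most $2M\eta+4M^2\eta\le1/(2M)$, and the observation applies again.

*Step 5: continuity.* The relation is thus the graph of a bijection $H$. The ball $\|\lambda\|\le s$ is compact in the product topology, and each coordinate of (5.2) involves finitely many variables. Hence the graph is closed. Since $Z$ and $Z'$ are compact, $H$ is a homeomorphism. For a time invariant perturbation the relation is shift invariant. This proves (ii).

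*The converse.* Assume (ii), and let $\pi$ be a bounded abnormal multiplier at $z\in Z$. Put $a_i=\pi_i/|\pi_i|$, with $a_i=0$ when $\pi_i=0$. For small $t>0$, (ii) provides $z^t$ with $G(z^t)=ta$ and $\|z^t-z\|\le Ct$. A coordinatewise limit point $\zeta$ of $(z^t-z)/t$ satisfies $L(z)\zeta=a$ and $\|\zeta\|\le C$.

For any scalars $\chi_i$ we have

$$(L(z)^*(\chi\pi))_i=(\chi_{i-1}-\chi_i)(p_i,0). \tag{5.3}$$

Take $\chi_i=\vartheta^{|i|}$ with $0<\vartheta<1$, and pair with $\zeta$. This gives

$$0<\sum_i\chi_i|\pi_i|\le C(\vartheta^{-1}-1)\sum_i\chi_i|\pi_i|,$$

which is impossible for $\vartheta$ near $1$. ∎

Corrections in the range of $L^*$ are those used in least squares shadowing [19]. Replacing $L^*$ by the Lipschitz field $\Lambda$ gives a tubular neighbourhood of $Z$, which yields injectivity of $H$ with only $C^1$ data.

By Theorem 3.1, a horizon independent sensitivity estimate for (5.1) implies (i), and hence structural stability. The converse holds if every nominal process extends to a doubly infinite one, since an abnormal multiplier can then be extended by zero. Under a rank condition, even a one sided estimate at $a=0$ is enough. This is a control analogue of the theorem in [11].

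**PROPOSITION 5.2.** *Assume* S, *and suppose $D_ug$ is onto along every process in $Z$. Suppose there is $K$ such that, for the constraints* (5.1),

$$W_N(0)\le W_N(a)+K\|a\|_1$$

*for every $N$, all costs of rank one, and all $a$ in a neighbourhood of $0$ depending only on $N$. Then the properties in Theorem 5.1 hold.*

**Proof.** Let $\pi$ be a bounded abnormal multiplier at $z\in Z$, with $\pi_0\ne0$. Work on the stages $-R,\dots,R$. Let $a_0=\pi_0/|\pi_0|$ and $a_i=0$ otherwise. The rank condition allows us to solve $L(z)\zeta=a$ forwards in time. Then $z+t\zeta$ is a process with perturbation $ta+o(t)$.

Apply the hypothesis with $l_i=|\,\cdot-z_i-t\zeta_i|$. It gives a nominal process $z^t$ with $\|z+t\zeta-z^t\|_1\le Kt+o(t)$. A limit point $\zeta'$ of $(z+t\zeta-z^t)/t$ satisfies $L(z)\zeta'=a$ and $\|\zeta'\|_1\le K$.

Pairing with (5.3), for $\chi_i=(1-|i|/R)^+$, gives $|\pi_0|\le K\|\pi\|_\infty/R$. This is false for large $R$. ∎

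We indicate how the Robbin–Robinson theorem follows. Let $\phi$ be a $C^1$ diffeomorphism of a closed smooth manifold $X\subset R^n$. Near $X$, let $f$ be the nearest point projection followed by $\phi$, and extend $f$ to $R^n$. Put $g(x,u)=d(x)+u^2-c$, where $d\ge0$ is smooth, proper and zero exactly on $X$, and $c>0$ is small.

Then $Z$ consists of the orbits of $\phi$, with arbitrary signs $u_i=\pm\sqrt c$. Abnormal multipliers are nonzero orbits of covectors. Under Axiom A and strong transversality, every tangent vector is a sum of a vector whose forward iterates tend to zero and one whose backward iterates tend to zero. A bounded covector orbit annihilates both, so (i) holds. For a $C^1$ small change of $\phi$, the map $H$ preserves the signs. Its restriction to positive signs is the required conjugacy.

Two limitations should be noted.

First, smoothness cannot be dropped. Take no state variable, and $g(u)=u^2/|u|$ for complex $u$, with $g(0)=0$. There are no abnormal multipliers. Yet $g=0$ has one solution, while $g=\beta$ has two for $\beta\ne0$.

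Second, an inequality $\gamma\le0$ enters (5.1) as $\gamma+v^2=0$, with an additional control $v$. Condition (i) then concerns multipliers of either sign. We do not know whether the one signed condition of Theorem 4.1 suffices for a conjugacy when the data are smooth.

## 6. Proof of Theorems 3.1 and 3.2

Fix a problem $P$ and let $\mathcal G=\{(z,a):z\in S_P(a)\}$. This is the inverse image of $\prod_i\Gamma_i$ under the surjective linear map in (3.1). Property (i) of Section 2 gives the exact formula

$$N_{\mathcal G}(z,a)=\{(e,\pi):\pi\text{ is a multiplier with residual }e\}. \tag{6.1}$$

We pass from value functions to multipliers as in [18]. For a Lipschitz function $c$, put $V(a)=\min\{c(z):z\in S_P(a)\}$. By H, $V$ is lower semicontinuous on $O_1$, and the minimum is attained when finite.

If $\pi$ is a regular subgradient of $V$ at $a$ and $z$ is optimal, then $(0,\pi)$ is a regular subgradient of $c+\iota_{\mathcal G}$ at $(z,a)$. By property (ii) and (6.1),

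$$\pi\text{ is a multiplier along }z\text{ with a residual }e\in-\partial c(z). \tag{6.2}$$

The following lemma is a global form of the criterion in [9].

**LEMMA 6.1.** *Give the spaces of $z$ and $a$ arbitrary norms, with duals $\|\cdot\|_*$. For $0\le K<\infty$ the following are equivalent.*

1. *Given $a,a'\in O_\varepsilon$ and $z\in S_P(a)$, there is $z'\in S_P(a')$ with $\|z'-z\|\le K\|a'-a\|$.*
2. *Every multiplier along a process of $P$ with $a\in O_\varepsilon$ satisfies $\|\pi\|_*\le K\|e\|_*$.*

**Proof.** Assume 1, and let $(e,\pi)$ be a regular normal to $\mathcal G$. Take $a'=a+td$ and the corresponding $z'$. The normal inequality gives

$$t\,\pi\cdot d\le tK\|e\|_*\|d\|+o(t).$$

So 2 holds for regular normals, and hence for their limits.

Assume 2, and fix $z\in S_P(a)$. Take $c=\|\cdot-z\|$, so that $V(a)=0$. By (6.2), every regular subgradient of $V$ on $O_\varepsilon$ has dual norm at most $K$. The mean value inequality gives $V(a')\le K\|a'-a\|$, which is 1. ∎

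For the $\ell^1$ norms, statement 1 is equivalent to (3.3) for all costs of rank one. One implication is immediate, and for the other we take $l_i=|\,\cdot-z_i|$. Thus $K_P(\varepsilon)$ is the best constant in

$$\|\pi\|_\infty\le K\|e\|_\infty, \tag{6.3}$$

taken over multipliers along processes with $a\in O_\varepsilon$. Normalizing $\|\pi\|_\infty=1$ and using H and closedness of the normal cones, we see also that $K_N$ is the best constant in (6.3) over nominal processes of $P_N$.

**Proof of Proposition 3.3.** We adapt a compactness argument from the theory of linear dichotomies [8, 15]. Linearity of the adjoint relation is not needed.

We claim there is a positive integer $R$ such that all multipliers along processes in $\mathcal C$ with $\|a\|_\infty<1/R$ satisfy

$$|\pi_i|\le\max\Big\{\tfrac12\max_{|j-i|\le R}|\pi_j|,\ \ R\max_{|j-i|\le R}|e_j|\Big\}. \tag{6.4}$$

Otherwise choose a counterexample for each $R$. Translate and scale it so that $i=0$ and $|\pi_0|=1$. Then $|\pi_j|<2$ and $|e_j|<1/R$ for $|j|\le R$.

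By H and finiteness of the list of stage sets, a diagonal subsequence converges to a limit process. We may assume the multipliers converge at each index too. Relation (3.2) and the end conditions pass to the limit, with $e=0$. The limit multiplier is bounded by $2$ and has $|\pi_0|=1$. This contradicts uniform normality and proves the claim.

Put $\varepsilon=1/R$ and $\theta=2^{-1/(2R)}$. Given a bounded $\pi\ne0$ and an index $i$, let $h$ maximize $\theta^{|h-i|}|\pi_h|$. Then $|\pi_j|\le\sqrt2|\pi_h|$ for $|j-h|\le R$. So (6.4) forces $|\pi_h|\le R|e_j|$ for some such $j$. Consequently

$$|\pi_i|\le\theta^{|h-i|}|\pi_h|\le\sqrt2R\,\theta^{|i-j|}|e_j|,$$

which proves (3.6).

For the last assertion, (6.2) and (3.6) bound all regular subgradients of $W_P$ on $O_\varepsilon$ in the $\ell^\infty$ norm, independently of $P$. The mean value inequality gives (3.3). ∎

**Proof of Theorem 3.1.** *(a) implies (c).* Take $\varepsilon,C,\theta$ from Proposition 3.3. Given distinct $a,a'\in O_\varepsilon$, define weights

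$$\rho_i=\sum_j\theta^{|i-j|/2}|a_j'-a_j|.$$

They are positive and satisfy $\rho_i\le\theta^{-|i-j|/2}\rho_j$. Hence (3.6) gives

$$\sum_i\rho_i|\pi_i|\le C'\sum_j\rho_j|e_j|,\qquad C'=C\,\frac{1+\sqrt\theta}{1-\sqrt\theta}.$$

This is statement 2 of Lemma 6.1 for the norms $\max_i|z_i|/\rho_i$ and $\max_i|a_i|/\rho_i$. The norm of $a'-a$ is at most one. The lemma therefore gives $|z_i'-z_i|\le C'\rho_i$ for all $i$, which is (3.4) with $\sqrt\theta$ in place of $\theta$.

*(c) implies (b).* Sum (3.4) over $i$.

*(b) implies (a).* Suppose a limit process on $I$ has an abnormal multiplier with $\|\pi\|_\infty=1$. Fix $h\in I$ and a positive integer $R$. Put

$$\chi_i=(1-|i-h|/R)^+,\qquad J=\{i\in I:\chi_i>0\}.$$

Multiply the $i$th normal vector in (3.2) by $\chi_i$. The result is a multiplier $\chi\pi$ supported in $J$, with

$$e_i'=(\chi_i-\chi_{i-1})p_i,\qquad e_i''=0,\qquad\text{so that}\quad\|e\|_\infty\le1/R. \tag{6.5}$$

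Consider the processes, of problems $P^\nu\in\mathcal P$, which converge to the given one. For $i\in J$, replace their points $w_i^\nu\in\Gamma_i$ by the limit points $w_i$. Read off $z$ and $a$ from (3.1), taking the final state to be the third component of the last point.

For large $\nu$ this gives a process of $P^\nu$ with $a\in O_\varepsilon$. Along it, $\chi\pi$ extended by zero is a multiplier satisfying (6.5). By (6.3),

$$K_{P^\nu}(\varepsilon)\ge R|\pi_h|.$$

We may choose $\pi_h\ne0$, and $R$ and $\varepsilon$ are arbitrary. So (b) fails. ∎

**Proof of Theorem 3.2.** Clearly (b) implies (d).

*(d) implies (a).* For linear systems, a related passage from sublinear growth to boundedness appears in [17].

Suppose a nominal process on $I$ has an abnormal multiplier with $\|\pi\|_\infty=1$. If $I$ has fewer than $N$ elements, (6.3) gives $K_{|I|}=\infty$, contrary to (d).

Otherwise use (6.5) with $R=\lceil N/2\rceil$. The set $J$ has at most $2R-1\le N$ elements, so it lies in a subinterval of $I$ with exactly $N$ elements. Restricting to that subinterval gives $K_N\ge R|\pi_h|$. Taking the supremum over $h$ gives $K_N\ge N/2$, again contrary to (d).

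*(e) implies (a).* Sum (3.5) along a bounded abnormal multiplier. The values of $\Phi$ which occur are bounded, so $\sum|\pi_i|<\infty$. Thus $p_i$ tends to zero at each infinite end, and it is zero at each finite end. Summing over the whole interval gives $\sum|\pi_i|\le0$, a contradiction.

*(a) implies (e).* The function we construct plays the role of Lewowicz's Lyapunov forms [6].

A **step** $\tau$ is a point $(x,u,y,0)\in\Gamma$ together with a normal $(q,0,-p,r)$ there. Write

$$\tau^-=(q,|q|x),\qquad \tau^+=(p,|p|y),\qquad [\tau]=|(p,r)|.$$

For a string of steps $\tau_0,\dots,\tau_{N-1}$, define the gaps

$$d_0=|\tau_0^-|,\qquad d_i=|\tau_i^--\tau_{i-1}^+|\quad(0<i<N),\qquad d_N=|\tau_{N-1}^+|.$$

We claim that, for a constant $C_1$ independent of the string,

$$\sum_i[\tau_i]\le C_1\sum_id_i. \tag{6.6}$$

Denote the normal of $\tau_i$ by $(q_i,0,-p_{i+1},r_i)$. Cut the string wherever $|x_i-y_{i-1}|\ge\varepsilon$, with $\varepsilon$ as in Proposition 3.3. Each piece defines a process with $a\in O_\varepsilon$ and a multiplier along it.

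At an uncut junction the residual has norm $|q_i-p_i|\le d_i$. The residuals at the two ends of the string are bounded by $d_0$ and $d_N$. A cut contributes two residuals, of norms $|p_i|$ and $|q_i|$. If $X$ bounds $|x|$ over all steps, then at a cut

$$\varepsilon|p_i|\le|p_i|\,|x_i-y_{i-1}|\le(1+X)d_i,\qquad |q_i|\le|p_i|+d_i.$$

Summing (3.6) over all pieces proves (6.6).

Now define

$$\Phi(\omega)=\sup\Big\{\sum_i[\tau_i]-C_1\big(d_0+\dots+d_{N-1}+|\omega-\tau_{N-1}^+|\big)\Big\}.$$

The supremum is over all strings, and the empty string contributes $-C_1|\omega|$. By (6.6), $|\Phi(\omega)|\le C_1|\omega|$. The function is Lipschitz of rank $C_1$. It is positively homogeneous because normals form cones. Appending a step $\tau$ to a string gives $\Phi(\tau^+)\ge\Phi(\tau^-)+[\tau]$, which is (3.5).

*Sharpness.* Take $m=k=0$ and

$$\Gamma=\{(x,\,x/|x|):x\in R^2,\ \tfrac12\le|x|\le2\}.$$

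A constant process on the unit circle, with a constant nonzero tangent vector $p$, shows that (a) fails.

Along any nominal process of length $N$, all states lie on one ray, and $|x_i|=1$ for $i\ge1$. Consider a multiplier with $\|e\|_\infty\le1$. The radial component of each $p_i$ is at most $1$ in absolute value. The tangential component is at most $2$ at $i=1$ and at most $1$ at $i=N$, and it changes by at most $1$ at each step. Hence

$$|p_i|\le1+\min\{i+1,\ N-i+1\}\le N/2+2.$$

By (6.3), $K_N\le N/2+2$. ∎
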